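\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]

\title{Short Proofs for the Singularity Degree of\\
Shor Relaxations of $0$--$1$ Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The singularity degree of a semidefinite system counts the facial-reduction
steps that separate it from strict feasibility. Hu proved that the Shor
relaxation of a nonempty binary set has singularity degree at most one under
linear constraints, characterized the case of degree zero, and showed that
quadratic equalities in $n$ variables can produce degree $n$. We give short,
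self-contained proofs of these results. The main simplification is a new
example of degree $n$. Its equations are homogeneous, have coefficients in
$\{-1,0,1,2\}$, and involve at most three variables each. Homogeneity keeps the
arrow constraints out of every reduction step but the last, so no Vandermonde
transformation or Hankel analysis is needed. We also recover the degree of Hu's
own example from two linear identities, and we treat both cases of the linear
theorem by a single rank count.
\end{abstract}

\section{Introduction}

In the Shor relaxation \cite{shor} of a problem in binary variables
$x_1,\ldots,x_n$, each product $x_ix_j$ becomes an entry $X_{ij}$ of a positive
semidefinite matrix of order $n+1$. What remains of binarity is the family of
\emph{arrow constraints} $X_{ii}=x_i$. The relaxation need not have a strictly
feasible point. Facial reduction \cite{bw} repairs this by shrinking the cone
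in stages, and the least number of stages, the singularity degree, determines
the exponent in Sturm's error bound \cite{sturm}. Hu \cite{hu} proved two
theorems on this number, and we reprove both in full.

The first theorem \cite[Theorem~3.1]{hu} concerns linear constraints. The
degree is zero if all inequalities of the linear programming (LP) relaxation,
including the bounds on the variables, can hold strictly at once, and it is one
if they cannot. Our proof keeps Hu's exposing vector and feasible point but
shortens the argument around them. One rank count identifies the minimal face
in both cases. This removes the projection identity, the separate Slater
criterion, the computation of multipliers, and the parametrization of the face.

The second theorem \cite[Theorem~4.1]{hu} provides, for each $n\geq1$, a
description of $\{0\}\subseteq\{0,1\}^n$ by quadratic equalities whose
relaxation has degree $n$. The difficulty is that the arrow constraints supply
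$n$ extra multipliers, which may shorten the reduction. Hu controls them by
writing Sturm's example in Vandermonde coordinates and analyzing the resulting
Hankel matrices. We instead choose equations that force these multipliers to
vanish:
\[
(x_1+x_2)^2=x_1x_3,\quad x_3^2=x_1x_4,\quad\ldots,\quad
x_{n-1}^2=x_1x_n,\quad x_n^2=0 .
\]
The analysis rests on two facts: a nonnegative polynomial that vanishes at the
origin has no linear term, and a nonnegative affine function on a line is
constant. Since \cite[Theorem~4.1]{hu} is stated for the Vandermonde example,
we give a short proof for that example as well.

\paragraph{Relation to previous work.}
Both theorems are due to Hu, and we know of no earlier proofs besides those in
\cite{hu}. The homogeneous chain $y_i^2=y_1y_{i+1}$ is Sturm's
\cite[Example~2]{sturm}. Our contribution is to place it among the binary
variables so that none of its steps is lost and one is gained. The gained step
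is an instance of an observation of Hu and Xu \cite[Lemma~3.3]{huxu}: the arrow
constraints eliminate a direction whose nonzero entries are unequal. Their
paper also gives a family of singularity degree two on which certain partial
facial-reduction methods take $n$ steps. Hu \cite{hurlt} used the
Vandermonde--Hankel method again to attain degree $\lfloor n/2\rfloor$ for a
strengthened relaxation of linear equalities. Earlier, Tanigawa \cite{tanigawa}
showed that the singularity degree of positive semidefinite matrix completion
can grow linearly. Our proofs do not invoke any of these results.

\paragraph{Organization.}
Section~\ref{sec:prel} fixes the definitions. Section~\ref{sec:linear} treats
linear constraints. Section~\ref{sec:quadratic} restates facial reduction in
terms of polynomials and applies this to the new example and then to Hu's.

\section{Preliminaries}\label{sec:prel}

\subsection{Notation}

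The unit vectors of $\R^{n+1}$ are $e_0,\ldots,e_n$. The space $\Sym^{n+1}$ of
symmetric matrices is indexed accordingly and carries the trace inner product,
and $\Sym^{n+1}_+$ is its positive semidefinite cone. Relative interior is
written $\ri$. For a polynomial $f$ of degree at most two on $\R^n$, let $W_f$
be the unique symmetric matrix with $f(x)=\binom1x^TW_f\binom1x$.

\subsection{Shor relaxations of binary sets}

Let $\mathcal G$ be a finite family of quadratic polynomials, let $Cx\leq d$ be
a system of $q$ inequalities, and suppose that
\[
\mathcal X:=\{x\in\{0,1\}^n\mid Ax=b,\ Cx\leq d,\ g(x)=0\ (g\in\mathcal G)\}
\]
is nonempty. The Shor relaxation of this description is $S:=L\cap K$, where
$K:=\Sym^{n+1}_+\times\R^q_+$ and
\[
L:=\left\{(Y,s)\ \middle|\
\begin{array}{l}
Y=\begin{pmatrix}1&x^T\\x&X\end{pmatrix}\in\Sym^{n+1},\quad \diag(X)=x,\\[3mm]
Ax=b,\quad Cx+s=d,\quad \langle W_g,Y\rangle=0\ \ (g\in\mathcal G)
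\end{array}\right\}.
\]
We drop $s$ when $q=0$.

\subsection{Facial reduction}

Let $L^\perp$ be the set of vectors orthogonal to every point of the nonempty
affine space $L$. By linear algebra, these are the linear combinations of the
equations of $L$ whose combined right-hand side is zero. A
\emph{facial-reduction step} from a face $F\supseteq S$ of $K$ chooses
$w\in L^\perp$ such that $\langle w,\cdot\rangle$ is nonnegative and not
identically zero on $F$. It leads to the smaller face $F\cap w^\perp$, which
still contains $S$. The \emph{singularity degree} $\sd(S)$ is the least number
of steps leading from $K$ to the minimal face containing $S$. A face
$F\supseteq S$ is that minimal face exactly when $S$ meets $\ri(F)$.

The faces of $\Sym^{n+1}_+$ correspond to the subspaces $U\subseteq\R^{n+1}$
(see, e.g., \cite{dw}):
\[
F_U:=\{Y\succeq0\mid\range(Y)\subseteq U\},\qquad
\ri(F_U)=\{Y\succeq0\mid\range(Y)=U\}.
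\]
The cone $F_U$ is generated by the matrices $uu^T$ with $u\in U$. Hence
$\langle W,\cdot\rangle\geq0$ on $F_U$ if and only if $u^TWu\geq0$ on $U$, and
in that case
\begin{equation}\label{eq:face}
F_U\cap W^\perp=F_{U'},\qquad U':=\{u\in U\mid u^TWu=0\}.
\end{equation}

For linear constraints we need one classical theorem of the alternative, which
we include with a standard proof.

\begin{lem}[Stiemke \cite{stiemke}]\label{lem:stiemke}
Let $I$ be a finite set. A subspace $M\subseteq\R^I$ that contains no nonzero
nonnegative vector is orthogonal to some $\lambda$ with $\lambda_j>0$ for all
$j\in I$.
\end{lem}

\begin{proof}
We may assume $I\neq\emptyset$. The orthogonal projection $\Delta$ of the
standard simplex onto $M^\perp$ is compact and convex, and it misses $0$. Let
$\lambda$ be the point of $\Delta$ nearest to $0$, and let $p_j\in\Delta$ be
the projection of the $j$th unit vector. Then
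$\lambda_j=\langle\lambda,p_j\rangle\geq\|\lambda\|^2>0$.
\end{proof}

\section{The Shor relaxation under linear constraints}\label{sec:linear}

In this section $\mathcal G=\emptyset$, and
$P:=\{x\in[0,1]^n\mid Ax=b,\ Cx\leq d\}$ is the LP relaxation. Write the $2n+q$
inequalities of $P$ as $h_j(x)\geq0$, and attach to each a nonzero vector
$w_j\in K$ as follows:
\[
\begin{array}{c|ccc}
h_j(x)&x_i&1-x_i&(d-Cx)_k\\[1mm]\hline
\rule{0pt}{13pt}w_j&(e_ie_i^T,\,0)&\bigl((e_i-e_0)(e_i-e_0)^T,\,0\bigr)
&(0,\,k\text{th unit vector})
\end{array}
\]
On $L$ we have $Y_{ii}=x_i$ and $Y_{ii}-2Y_{0i}+Y_{00}=1-x_i$, so
\begin{equation}\label{eq:pairing}
\langle w_j,(Y,s)\rangle=h_j(x)\qquad\text{for all }(Y,s)\in L.
\end{equation}

\begin{thm}[{\cite[Theorem~3.1]{hu}}]\label{thm:linear}
If some $x\in P$ satisfies $Cx<d$ and $0<x_i<1$ for all $i$, then $\sd(S)=0$.
Otherwise $\sd(S)=1$.
\end{thm}

\begin{proof}
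Let $I$ be the set of $j$ for which $h_j$ vanishes on all of $P$. By averaging
points of $P$, choose $\bar x\in P$ with $h_j(\bar x)>0$ for every $j\notin I$.
The first case of the theorem is thus the case $I=\emptyset$.

The affine space $M:=\{(h_j(x))_{j\in I}\mid Ax=b\}$ contains $0$, so it is a
subspace. If $Ax=b$ and $h_j(x)\geq0$ for all $j\in I$, then
$x':=\bar x+\varepsilon(x-\bar x)$ lies in $P$ for small $\varepsilon>0$, and
so $\varepsilon h_j(x)=h_j(x')=0$ for $j\in I$. Lemma~\ref{lem:stiemke}
therefore gives $\lambda_j>0$ such that $\sum_{j\in I}\lambda_jh_j(x)=0$
whenever $Ax=b$. By \eqref{eq:pairing},
\[
w:=\sum_{j\in I}\lambda_jw_j\in K\cap L^\perp .
\]
Put $\bar s:=d-C\bar x$ and $J:=\{i\mid\bar x_i\in\{0,1\}\}$. A point of $K$ is
orthogonal to $w$ exactly when it is orthogonal to every $w_j$ with
$h_j(\bar x)=0$. Hence
\[
F:=K\cap w^\perp=F_U\times\{s\geq0\mid s_k=0\text{ whenever }\bar s_k=0\},
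\]
where $U:=\{e_i-\bar x_ie_0\mid i\in J\}^\perp$ has dimension $n+1-|J|$.

The matrix
\[
\bar Y:=\binom1{\bar x}\binom1{\bar x}^T
+\sum_{i\notin J}\bar x_i(1-\bar x_i)\,e_ie_i^T
\]
also has rank $n+1-|J|$, and $(\bar Y,\bar s)\in S\subseteq F$. Thus
$\range(\bar Y)=U$ and $(\bar Y,\bar s)\in\ri(F)$, so $F$ is the minimal face.
If $I=\emptyset$, then $F=K$. Otherwise $F\neq K$, and $w$ reaches $F$ in one
step.
\end{proof}

The face $F$ and the point $(\bar Y,\bar s)$ depend only on $\bar x$, and a
suitable $\bar x$ can be computed by one linear program \cite{frt}. This
recovers the algorithmic consequence in \cite{hu} that strict feasibility can
be restored by linear programming.

\section{High singularity degree under quadratic constraints}
\label{sec:quadratic}

\subsection{Nonnegative polynomials and the arrow constraints}

From now on the only defining constraints are quadratic equations $g(x)=0$,
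$g\in\mathcal G$, with $g(0)=0$. Set
\[
\mathcal P:=\spn\bigl(\mathcal G\cup\{x_k^2-x_k\mid k=1,\ldots,n\}\bigr),
\]
and let $\mathcal P|_V$ be the space of restrictions of these polynomials to a
subspace $V\subseteq\R^n$. A nonnegative member of $\mathcal P|_V$ is minimized
at the origin, so it has no linear term.

Given linear coordinates $y_1,\ldots,y_n$ on $\R^n$, we put $y_{n+1}:=0$ and
\[
V_r:=\{x\in\R^n\mid y_i=0\text{ for all }i>r\},\qquad r=0,\ldots,n.
\]
The next lemma translates the definition of singularity degree into this
language.

\begin{lem}\label{lem:flag}
Suppose that for each $r=1,\ldots,n$ the nonnegative members of
$\mathcal P|_{V_r}$ are exactly the polynomials $cy_r^2$ with $c\geq0$. Then
$\mathcal X=\{0\}$ and $\sd(S)=n$.
\end{lem}

\begin{proof}
Every equation of $L$ except $Y_{00}=1$ has right-hand side zero, so
$L^\perp=\{W_f\mid f\in\mathcal P\}$. Write $f\in\mathcal P$ as $f_1+f_2$, with
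$f_1$ linear and $f_2$ a quadratic form. The quadratic form of $W_f$ is
$(t,x)\mapsto tf_1(x)+f_2(x)$. If it is nonnegative on $\R\times V_r$, then
$f\geq0$ on $V_r$, so the form equals $cy_r^2$ on $\R\times V_r$. By
hypothesis, $c>0$ occurs. By \eqref{eq:face}, a step from $F_{\R\times V_r}$
therefore exists, and every such step leads to $F_{\R\times V_{r-1}}$.

Starting from $K=F_{\R\times V_n}$, it thus takes exactly $n$ steps to reach
$F_{\R\times V_0}$. This face is the ray through the feasible point
$e_0e_0^T$, so it is minimal. It contains $\binom1x\binom1x^T$ for every
$x\in\mathcal X$, whence $\mathcal X=\{0\}$.
\end{proof}

\subsection{A homogeneous construction with singularity degree
\texorpdfstring{$n$}{n}}

Hu \cite[Section~4.1]{hu} observed that the chain $x_i^2=x_{i+1}$, ending with
$x_n^2=0$, has degree only one. Its linear terms cancel against those of the
polynomials $x_k^2-x_k$, which puts every $x_i^2$ in $\mathcal P$. The
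homogeneous chain $x_i^2=x_1x_{i+1}$, $i\geq2$, offers nothing to cancel. Its
reduction, however, stops after $n-1$ steps at the $x_1$-axis, which contains a
nonzero binary point. To gain one more step we tilt this last line.

Use the coordinates
\[
y_2:=x_1+x_2,\qquad y_i:=x_i\quad(1\leq i\leq n,\ i\neq2),
\]
and for $n\geq2$ impose the equations
\begin{equation}\label{eq:new}
y_i^2-y_1y_{i+1}=0,\qquad i=2,\ldots,n.
\end{equation}
For $n=1$, take $y_1:=x_1$ and the single equation $y_1^2=0$ in place of
\eqref{eq:new}.

\begin{thm}\label{thm:new}
For every $n\geq1$, these equations define the binary set $\{0\}$, and their
Shor relaxation, whose matrix variable has order $n+1$, has singularity
degree $n$.
\end{thm}

\begin{proof}
We check the hypothesis of Lemma~\ref{lem:flag}. Let $r\geq2$. Then both
$x_1,\ldots,x_r$ and $y_1,\ldots,y_r$ are coordinate systems on $V_r$, and
$\mathcal P|_{V_r}$ consists of the polynomials
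\[
f=\sum_{k=1}^r\mu_k(x_k^2-x_k)+\sum_{i=2}^r\lambda_iy_i^2
-y_1\sum_{i=2}^{r-1}\lambda_iy_{i+1},\qquad \mu_k,\lambda_i\in\R.
\]
In particular it contains $y_r^2$. Suppose that $f\geq0$. The linear term
$-\sum_k\mu_kx_k$ must vanish, so $\mu=0$. For fixed $y_2,\ldots,y_r$, the
function $f$ is now affine in $y_1$ and nonnegative, so its slope
$-\sum_{i=2}^{r-1}\lambda_iy_{i+1}$ is zero. Hence $\lambda_i=0$ for all $i<r$,
and $f=\lambda_ry_r^2$.

Let $r=1$. A nonnegative member of $\mathcal P|_{V_1}$ has no constant or
linear term, so it is a multiple of $y_1^2$. It remains to see that $y_1^2$
occurs. For $n=1$ it is the defining polynomial. For $n\geq2$ we have
$x_1=y_1$ and $x_2=-y_1$ on $V_1$, so $(x_1^2-x_1)+(x_2^2-x_2)=2y_1^2$ there.
\end{proof}

\subsection{The Vandermonde construction}

Theorem~\ref{thm:new} already shows that degree $n$ is attained. We now cover
the particular equations in \cite{hu}. Let $t_1,\ldots,t_n$ be distinct nonzero
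real numbers; in \cite{hu} they are positive. The matrix $(t_k^j)_{k,j=1}^n$ is
a Vandermonde matrix with rescaled rows, so the relations
$x_k=\sum_{j=1}^nt_k^jy_j$ define coordinates $y_1,\ldots,y_n$. These are the
linear forms $\ell_j(x)$ of \cite{hu}, and the equations imposed there are
\begin{equation}\label{eq:vandermonde}
y_j^2-y_{j+1}=0,\qquad j=1,\ldots,n.
\end{equation}
Like Hu, we propagate zero rows through a positive semidefinite matrix. Two
identities, checked on the generators of $\mathcal P$, allow us to do so without
tracking multipliers or their moments.

\begin{thm}[{\cite[Theorem~4.1]{hu}}]\label{thm:vandermonde}
For every $n\geq1$, the equations \eqref{eq:vandermonde} define the binary set
$\{0\}$, and their Shor relaxation has singularity degree $n$.
\end{thm}

\begin{proof}
Fix $r\in\{1,\ldots,n\}$ and write $f\in\mathcal P|_{V_r}$ as
$\binom1y^TW\binom1y$, where $y=(y_1,\ldots,y_r)$ and $W\in\Sym^{r+1}$. We
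claim that, for $1\leq i<r$,
\begin{equation}\label{eq:identities}
W_{ii}+2W_{0,i+1}=
\begin{cases}
0,&i=1,\\
W_{i-1,i+1}-W_{1i},&i\geq2.
\end{cases}
\end{equation}
By linearity it suffices to check the generators. For the restriction of
$y_j^2-y_{j+1}$, both sides are zero. For the restriction of $x_k^2-x_k$, we
have $W_{ab}=t_k^{a+b}$ and $2W_{0b}=-t_k^b$ for $a,b\geq1$, so both sides
equal $t_k^{2i}-t_k^{i+1}$.

If $f\geq0$, then $W\succeq0$, so a row of $W$ vanishes as soon as its diagonal
entry does. Now $W_{00}=0$, and \eqref{eq:identities} expresses $W_{ii}$ as a
linear combination of entries in earlier rows. Thus rows $0,\ldots,r-1$ vanish
in turn, and $f=W_{rr}y_r^2$. Conversely, $y_r^2$ is the restriction of
$y_r^2-y_{r+1}$. Lemma~\ref{lem:flag} applies.
\end{proof}

\section{Conclusion}

Under linear constraints, one point of the LP relaxation with as few tight
inequalities as possible determines the minimal face of the Shor relaxation,
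and those tight inequalities expose the face at once. Under quadratic
constraints, degree $n$ results from Sturm's homogeneous chain after the single
substitution $y_2=x_1+x_2$. The linear terms of the arrow constraints exclude
them from the first $n-1$ steps, and two of them combine to give the last. For
$n\geq2$, this degeneracy therefore already occurs with $n-1$ sparse equations
whose coefficients are integers of absolute value at most two.

\end{document}
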